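\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,bm}
\usepackage{tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Positive Singleton Bound Guarantees Capacity One, and No Larger Constant, in Single-unicast Unit-capacity Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the single-unicast network error correction capacity can fall below the Singleton cut-set bound. Our networks are acyclic with unit-capacity edges, and the adversary may corrupt any $z$ edges of a prescribed vulnerable set. We show that the capacity is at least one whenever the Singleton bound is positive. Conversely, for every integer $k\ge2$ and every $\epsilon>0$, we construct a network and a number of errors $z$ for which the Singleton bound is $k$ and the capacity is below $1+\epsilon$. Thus, with $z$ unrestricted, the infimum of the capacity is exactly one at every positive value of the bound. The construction also shows that for unequal capacities, with every edge vulnerable, the cut-set bounds of Kim, Ho, Effros and Avestimehr are not within any constant factor of capacity.
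\end{abstract}

\section{Introduction}
A source sends a message to a terminal through an acyclic network of unit-capacity edges. Some edges are vulnerable, the others are trusted, and an omniscient adversary may overwrite any $z$ vulnerable edges. The usual benchmark for this problem is the Singleton cut-set bound $\sigma$ \cite{RK,BKR}, which is the least flow that remains after at most $2z$ vulnerable edges are deleted. When no edge is trusted, $\sigma$ equals the capacity and is achieved exactly \cite{YC}.

With trusted edges this is no longer so. Huang, Langberg and Kliewer \cite{HLK} (see also \cite{HHLK}) reduce multiple-unicast network coding to this problem with $z=1$. Applying the reduction to $k$ sessions that share one bottleneck edge, they obtain a network with $\sigma=k$ in which rate $k$ is not feasible. The loss is very small, however. Although the bottleneck costs the multiple-unicast sessions a factor of $k$, it costs the error correction problem at most $k$ bits per block, and the capacity is still $k$.

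A loss of boundedly many bits also occurs in the diamond network of Beemer and Ravagnani \cite{BR}, and in its generalization to $z$ errors, introduced in \cite{BKR} and solved by Hojny, K{\i}l{\i}\c{c}, Kurz and Ravagnani \cite{HKKR}. For adversarial nodes, Kosut, Tong and Tse \cite{KTT} give a network whose capacity is strictly below the cut-set bound. Kim, Ho, Effros and Avestimehr \cite{KHEA} develop refined cut-set bounds for unequal capacities. These works do not determine how much can be lost. In the other direction, treating every edge as vulnerable guarantees rate $\sigma-2z$ \cite{YC}, which says nothing once $z\ge\sigma/2$.

In this paper we find the exact limit to which the unachievability result of \cite{HLK} can be strengthened when any number of errors is allowed. For every $k\ge1$,
\begin{align}\label{main}
\inf\{\text{capacity of }\mathcal I_c:\ \sigma(\mathcal I_c)=k\}=1 .
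\end{align}
The lower bound is a coding theorem that holds in every topology. If $\sigma\ge1$, then $\lfloor(2^n-1)/z\rfloor$ messages can be sent without error at length $n$. By \cite{HKKR}, this number is optimal up to a factor of two for large $n$. The code sends votes along $2z+1$ paths, as in \cite{Dolev}. Where paths share an edge, the votes are compressed by the pairwise cancellation of Boyer and Moore \cite{BM}, which is known to tolerate repeated merging \cite{merge}. Messages accompanied by an alarm or a count are used for particular networks in \cite{HLK,BR,BKR,HKKR}.

The upper bound is our main construction. We arrange bottleneck edges in a $k$-ary tree of depth $L$, and give each level its own vulnerable inputs from the source. The adversary can force the terminal to rely on $k$ leaves, while scrambling their inputs below a level of its choice. The leaves must therefore divide their capacity among all $L$ levels, and the rate is at most $1+(k-1)/L$, although $\sigma=k$. The construction uses $z=k^{O(L^2)}$ errors. Some growth of $z$ with $k$ is unavoidable, because of the guarantee $\sigma-2z$ above.

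\section{Models}
\subsection{Single-source Single-terminal Network Error Correction}
We use the model of \cite{HLK} with a threshold adversary. Write $[n]=\{1,\dots,n\}$. An \emph{instance} $\mathcal I_c=(\mathcal G,s,t,\mathcal U,z)$ consists of a finite directed acyclic multigraph $\mathcal G=(\mathcal V,\mathcal E)$, a source $s$, a terminal $t$, a set $\mathcal U\subseteq\mathcal E$ of \emph{vulnerable} edges, and an integer $z\ge1$. Edges outside $\mathcal U$ are \emph{trusted}. All edges have unit capacity, except in Corollary~\ref{unequal}.

In a \emph{code of length $n$} with message set $\mathcal M$, an edge of capacity $c$ carries $cn$ bits. The signal sent on an edge is a deterministic function of the signals received by its tail, and also of the message if the tail is $s$. The terminal estimates the message from the signals it receives. No linearity is assumed. An \emph{error pattern} changes the signals on at most $z$ vulnerable edges, in an arbitrary way. A message is \emph{good} if it is decoded correctly under every error pattern, and a code has \emph{zero error} if all its messages are good.

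Rate $R$ is \emph{feasible} if for every $\epsilon>0$ some code, of some length $n$, has at least $2^{nR}$ messages, of which a fraction at least $1-\epsilon$ are good. The capacity $C(\mathcal I_c)$ is the supremum of the feasible rates. If every code of every length $n$ has at most $2^{n\rho}$ good messages, then $C(\mathcal I_c)\le\rho$. Indeed, a feasible $R$ then satisfies $R\le\rho-\log_2(1-\epsilon)$ for all $\epsilon\in(0,1)$.

\subsection{The Singleton Bound}
A \emph{cut} is the set $Q$ of edges leaving a vertex set $S$ with $s\in S$ and $t\notin S$. The \emph{Singleton bound} of $\mathcal I_c$ is
\begin{align}\label{sigma}
\sigma(\mathcal I_c)=\min_Q\Big(|Q\setminus\mathcal U|+\max\{0,|Q\cap\mathcal U|-2z\}\Big).
\end{align}
By the max-flow min-cut theorem, this is the minimum, over $F\subseteq\mathcal U$ with $|F|\le2z$, of the maximum flow from $s$ to $t$ in $\mathcal G-F$.

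Edges that cross a cut backwards require care when the cut is used to bound capacity \cite{KHEA}. Our proofs use (\ref{sigma}) only as a combinatorial quantity. In the construction of Section~\ref{sec:tree}, the minimum is attained by the edges entering $t$, and no edge crosses this cut backwards.

\section{Achievability of Unit Rate}\label{sec:vote}
This section proves the lower bound in (\ref{main}).

\begin{theorem}\label{vote}
Let $\mathcal I_c$ be a unit-capacity instance with $z$ errors. If $\sigma(\mathcal I_c)\ge1$, then for every $n$ with $2^n>z$ there is a zero-error code of length $n$ with $\lfloor(2^n-1)/z\rfloor$ messages, and hence $C(\mathcal I_c)\ge1$. If $\sigma(\mathcal I_c)=0$, then no code has two good messages.
\end{theorem}

The second statement is the standard necessary condition, and we include it for completeness. We begin by describing the code for the first.

Suppose that $\sigma(\mathcal I_c)\ge1$, and let $N=2z+1$. Every cut contains a trusted edge or at least $N$ vulnerable edges. Give weight $N$ to each trusted edge and weight $1$ to each vulnerable edge. Every cut then has weight at least $N$, so the weights support an integral flow of value $N$. Decompose this flow into $N$ paths from $s$ to $t$, and let $h_e$ be the number of paths through $e$. Then $h_e\le1$ for all $e\in\mathcal U$. We ignore all edges and vertices that lie on none of the paths.

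For each remaining edge $e$, let
\begin{align*}
\Gamma_e=\{c\in[h_e]:c<N-h_e\}\cup\{h_e\}.
\end{align*}
If $h_e\le z$, then $|\Gamma_e|\le z$ because $\Gamma_e\subseteq[h_e]$. If $h_e>z$, then $N-h_e\le z$, so the first set has at most $z-1$ elements and again $|\Gamma_e|\le z$.

Take $|\mathcal M|=\lfloor(2^n-1)/z\rfloor$. A \emph{state} of $e$ is either blank or a pair $(v,c)\in\mathcal M\times\Gamma_e$. We read the pair as $c$ \emph{votes} for the message $v$, and the blank as no votes. There are at most $1+z|\mathcal M|\le2^n$ states, so they can be represented by distinct $n$-bit words. A received word that represents no state of $e$ is read as blank. Thus $e$ delivers at most $h_e$ votes, even if it is corrupted.

To send $m$, the source puts $(m,h_e)$ on each outgoing edge $e$. Every intermediate node pools the votes it receives and performs three steps, resolving all choices by a fixed rule.
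\begin{enumerate}
\item \emph{Cancel.} While the pool contains two votes for different messages, delete two such votes.
\item \emph{Distribute.} Divide the remaining votes among the outgoing edges, placing at most $h_e$ on edge $e$.
\item \emph{Round up.} If an outgoing edge $e$ was given $c\ge1$ votes and $c\ge N-h_e$, raise their number to $h_e$.
\end{enumerate}
Step 2 is possible because the numbers $h_e$ are conserved at the node. After Step 3, each outgoing edge is in a valid state. The terminal outputs the message for which it receives the most votes.

To analyze the code, fix the transmitted message $m$ and an error pattern. Process the vertices other than $t$ in topological order, applying the errors on the outgoing edges of each vertex immediately after it acts. The \emph{margin} at any moment is the number of votes currently held for $m$, minus the number currently held for all other messages together.

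\begin{lemma}\label{margin}
At every moment after the source has acted, if $j$ errors have been applied, then the margin is at least $N-2j$. In particular, the margin is positive.
\end{lemma}
\begin{proof}
We argue by induction over the operations. The source creates a margin of $N$. A vulnerable edge holds at most one vote before an error and at most one after it, so an error lowers the margin by at most $2$. A cancellation deletes two votes, at most one of which is for $m$, so it does not lower the margin. Step 2 leaves the margin unchanged.

For Step 3, consider the edges from the processed vertices, including the current one, to the unprocessed vertices. These edges hold all the votes. Since the order is topological, each of the $N$ paths uses exactly one of them, so their values $h_e$ sum to $N$. Round up one edge at a time, and suppose that $e$ holds $c\ge N-h_e$ votes for $v$. The other edges hold at most $N-h_e$ votes in total. If $v\ne m$, the margin is therefore at most $N-h_e-c\le0$, contrary to the induction hypothesis. Hence $v=m$, and rounding up does not lower the margin.
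\end{proof}

\begin{proof}[Proof (of Theorem \ref{vote})]
If $\sigma(\mathcal I_c)\ge1$, Lemma~\ref{margin} shows that $m$ has a strict majority of the votes received by $t$. The code thus has zero error, and its rate tends to one as $n\to\infty$.

If $\sigma(\mathcal I_c)=0$, there is a cut $Q\subseteq\mathcal U$ with $|Q|\le2z$. Let $S$ be its source side, and partition $Q$ into sets $A$ and $A'$ of size at most $z$. Given distinct messages $m$ and $m'$, run the two transmissions side by side in topological order. In the transmission of $m$, let each edge of $A$ deliver the signal sent on it in the transmission of $m'$. In the transmission of $m'$, let each edge of $A'$ deliver the signal sent on it in the transmission of $m$. Every edge of $Q$ then delivers the same signal in both. By induction, every vertex outside $S$, including $t$, receives the same signals in both. So $m$ and $m'$ are not both good.
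\end{proof}

For a single error, which is the setting of \cite{HLK}, the code loses only one of the $2^n$ messages.

\begin{cor}\label{single}
In a unit-capacity instance with $z=1$, unit rate is feasible if and only if no set of at most two vulnerable edges separates $s$ from $t$.
\end{cor}
\begin{proof}
The condition says that $\sigma\ge1$. If it holds, add one more message to the code of Theorem~\ref{vote} and encode it arbitrarily. The resulting code has rate one, and at most a fraction $2^{-n}$ of its messages are not good. If the condition fails, the capacity is zero.
\end{proof}

Thus, for unit capacities and one error, feasibility of rate one is decided by a single flow computation, and an unachievable capacity such as the one in \cite{HLK} must exceed one.

The dependence on $z$ in Theorem~\ref{vote} is close to optimal. Consider two relays that receive $z$ and $z+1$ vulnerable edges from $s$, respectively, and each have one trusted edge to $t$. Here $\sigma=1$. By \cite[Theorem 3.8]{HKKR}, a zero-error code of length $n$ for this network has at most $2^n/(\lfloor z/2\rfloor+1)$ messages.

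The assumption of a threshold adversary cannot be dropped. The general model of \cite{HLK} allows an arbitrary collection of corruptible sets. Let a relay have inputs $x_1,\dots,x_L$ from $s$ and one trusted edge to $t$. For each pair $P=\{(i,b),(j,b')\}\subseteq[L]\times\{0,1\}$ with $i\ne j$, add an edge $d_P$ from $s$ to $t$. Let the adversary corrupt any subset of one of the sets
\begin{align*}
A_{i,b}=\{x_j:j\ne i\}\cup\{d_P:(i,b)\notin P\}.
\end{align*}
No union of two of these sets separates $s$ from $t$. However, $A_{i,0}\cup A_{i,1}$ contains every $d_P$, so these edges can be made to agree in two transmissions as in the proof above. Hence, if $x_i$ carries the signal of a good message, the relay's output determines that message whatever its other inputs are. This holds for every $i$. Feeding the $L$ inputs with the signals of $L$ arbitrary good messages shows that there are at most $2^{n/L}$ good messages.

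\section{Unachievability of Rates Above One}\label{sec:tree}
We now show that a larger Singleton bound does not improve the constant in Theorem~\ref{vote}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,font=\footnotesize,
  box/.style={draw,rectangle,minimum width=9mm}]
\node[box] (p) at (0,3.3) {$e_{1}$};
\node[box] (a) at (-1,2.4) {$e_{11}$};
\node[box] (c) at (1,2.4) {$e_{12}$};
\node[box] (aa) at (-1,1.5) {$e_{111}$};
\node[box] (cc) at (1,1.5) {$e_{121}$};
\node[draw,circle,inner sep=1pt] (B) at (0,0.6) {$B_\ell$};
\node[draw,circle,inner sep=2.5pt] (t) at (0,-0.7) {$t$};
\draw[->] (p)--(a); \draw[->] (p)--(c);
\draw[->] (a)--(aa); \draw[->] (c)--(cc);
\draw[->] (aa)--(B); \draw[->] (cc)--(B);
\draw[->,very thick] (B)--node[right]{$\mathcal T_\ell$}(t);
\draw[->,very thick] (-1.4,3.3) node[left]{$\mathcal S_{1}$}--(p);
\draw[->,very thick] (-2.4,2.4) node[left]{$\mathcal S_{11}$}--(a);
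\draw[->,very thick] (2.4,2.4) node[right]{$\mathcal S_{12}$}--(c);
\draw[->,very thick,dashed] (-2.4,1.5) node[left]{$\mathcal S_{111}$}--(aa);
\draw[->,very thick,dashed] (2.4,1.5) node[right]{$\mathcal S_{121}$}--(cc);
\draw[->,very thick] (-1.4,-0.7) node[left]{other lines}--(t);
\end{tikzpicture}
\caption{The part of the network that feeds the line $\ell=\{111,121\}$ of direction $2$, for $k=2$ and $L=3$. A box is a bottleneck edge together with its two endpoints. Thin arrows are trusted edges and thick arrows are bundles of vulnerable edges. Every bundle $\mathcal S_v$ starts at $s$. The dashed bundles form $\mathcal K_\ell$.}\label{fig}
\end{figure}

\begin{theorem}\label{tree}
For every integer $k\ge2$ and every odd $L\ge3$, there is a unit-capacity instance $\mathcal I_c$ with $z=k^{O(L^2)}$ errors such that
\begin{align*}
\sigma(\mathcal I_c)=k\qquad\text{and}\qquad C(\mathcal I_c)\le1+\frac{k-1}{L}.
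\end{align*}
Its vulnerable edges are exactly those leaving $s$ or entering $t$.
\end{theorem}

We index the construction by words over $[k]$. Write $|v|$ for the length of a word $v$, and $v_{\le d}$ for its prefix of length $d$. A word of length $L$ is a \emph{leaf}. A \emph{line of direction $d$} is a set of $k$ leaves that agree in every position except the $d$-th. For each $d\in[L]$, the $k^{L-1}$ lines of direction $d$ partition the leaves. For $d=L,L-1,\dots,1$, define
\begin{align}\label{weights}
\kappa_d=\sum_{i=d+1}^{L}k^{L-i+1}w_i,\qquad w_d=k+2\kappa_d .
\end{align}
In particular, $\kappa_L=0$ and $w_L=k$.

The network is built as follows; see Figure~\ref{fig}. For each word $v$ with $|v|=d\in[L]$, it contains
\begin{itemize}
\item two nodes $C_v,D_v$, and a trusted \emph{bottleneck edge} $e_v=(C_v,D_v)$;
\item a bundle $\mathcal S_v$ of $k^{L-d}w_d$ vulnerable edges from $s$ to $C_v$;
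\item if $d<L$, a trusted edge $(D_v,C_{vj})$ for each $j\in[k]$.
\end{itemize}
For each $d\in[L]$ and each line $\ell$ of direction $d$, it contains
\begin{itemize}
\item a node $B_\ell$, and a trusted edge $(D_u,B_\ell)$ for each $u\in\ell$;
\item a bundle $\mathcal T_\ell$ of $w_d$ vulnerable edges from $B_\ell$ to $t$.
\end{itemize}

We define $z$ by requiring that $t$ have $2z+k$ incoming edges:
\begin{align}\label{zdef}
2z+k=k^{L-1}\sum_{d=1}^Lw_d .
\end{align}
Each $w_d$ has the parity of $k$, and $L$ is odd. The right side therefore has the parity of $k$, and it exceeds $k$, so $z$ is a positive integer. By (\ref{weights}), $w_d=(1+2k^{L-d})w_{d+1}$ for $d<L$. It follows that
\begin{align*}
2z+k\le Lk^{L-1}w_1\le L\,3^{L-1}k^{L(L+1)/2}=k^{O(L^2)} .
\end{align*}

\begin{lemma}\label{cuts}
$\sigma(\mathcal I_c)=k$.
\end{lemma}
\begin{proof}
The cut formed by the edges entering $t$ gives the value $k$ in (\ref{sigma}). A cut with at least $k$ trusted edges gives at least $k$. It remains to show that a cut $Q$ with fewer than $k$ trusted edges has at least $2z+k$ vulnerable edges. Let $S$ be its source side.

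A word $v$ of length $d$ is a prefix of $k^{L-d}$ leaves, and these lie on distinct lines of direction $d$. Split $\mathcal S_v$ into groups $\mathcal S_{v,\ell}$ of $w_d$ edges, one for each such line $\ell$.

Now fix a line $\ell$ of direction $d$. For each $u\in\ell$ there is a path of trusted edges from $C_{u_{\le d}}$ through $D_u$ to $B_\ell$. The prefixes $u_{\le d}$ are distinct, so these $k$ paths are edge-disjoint, and one of them avoids $Q$. Let $C_v$ be its first vertex. If $C_v\notin S$, then $\mathcal S_{v,\ell}\subseteq Q$. If $C_v\in S$, then the path stays in $S$, so $B_\ell\in S$ and $\mathcal T_\ell\subseteq Q$.

In both cases $\ell$ contributes $w_d$ vulnerable edges to $Q$, and different lines contribute disjoint sets of edges. By (\ref{zdef}), the contributions total $2z+k$.
\end{proof}

We turn to the capacity. Fix any code of length $n$ with at least one good message, and let $M$ be uniform on its good messages. When $M$ is sent and no error occurs, let $X_v$ be the tuple of signals on $\mathcal S_v$, and let $Y_v$ be the signal on $e_v$. For the empty word, let $Y_\emptyset$ be a constant. Write $v^-$ for $v$ with its last letter removed. Each node $D_v$ has $e_v$ as its only incoming edge, so the code defines functions $f_v$ such that
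\begin{align}\label{local}
Y_v=f_v(Y_{v^-},X_v).
\end{align}
The same functions give the signals on the bottleneck edges when the bundles $\mathcal S_v$ deliver corrupted signals.

The signals along a branch of the tree need not form a Markov chain, since all the $X_v$ depend on $M$. We will see that the adversary can turn them into one. For each leaf $u$, let $W^u_0,W^u_1,\dots,W^u_L$ be the Markov chain that starts at the constant $Y_\emptyset$ and has transitions
\begin{multline}\label{chain}
\Pr\{W^u_i=y'\mid W^u_{i-1}=y\}\\
=\Pr\{Y_{u_{\le i}}=y'\mid Y_{u_{\le i-1}}=y\}.
\end{multline}
By induction on $i$, the pair $(W^u_{i-1},W^u_i)$ has the same law as $(Y_{u_{\le i-1}},Y_{u_{\le i}})$. Define
\begin{align*}
g_u(i)=H(W^u_L\mid W^u_i),\qquad 0\le i\le L .
\end{align*}
Then $g_u(0)\le n$ and $g_u(L)=0$. The difference $g_u(d-1)-g_u(d)$ can be viewed as the part of leaf $u$ that is devoted to level $d$. The next lemma says that a line of direction $d$ must carry all but $n$ bits of the message in these parts.

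\begin{lemma}\label{entropy}
Let $\ell$ be a line of direction $d$, and let $p$ be the common prefix of length $d-1$ of its leaves. Then
\begin{align}\label{line}
H(M)\le H(Y_p)+\sum_{u\in\ell}\big(g_u(d-1)-g_u(d)\big).
\end{align}
\end{lemma}

To prove Lemma~\ref{entropy}, we first show that every line must be able to deliver the message on its own. For a line $\ell$ of direction $d$, let
\begin{align*}
\mathcal K_\ell=\bigcup_{u\in\ell}\ \bigcup_{i=d+1}^L\mathcal S_{u_{\le i}} .
\end{align*}
The bundles in this union are distinct, so $|\mathcal K_\ell|=\kappa_d$.

\begin{lemma}\label{isolate}
Consider transmissions of two good messages $m$ and $m'$. In each of them, let the edges of $\mathcal K_\ell$ be corrupted arbitrarily, and let no other edge be corrupted. If, for every $u\in\ell$, the edge $e_u$ carries the same signal in both transmissions, then $m=m'$.
\end{lemma}
\begin{proof}
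Node $B_\ell$ has the same inputs in both transmissions, so the signals on $\mathcal T_\ell$ agree. By (\ref{weights}) and (\ref{zdef}), the number of other edges entering $t$ is
\begin{align*}
2z+k-w_d=2(z-\kappa_d).
\end{align*}
Divide them into two halves of $z-\kappa_d$ edges each. In the transmission of $m$, overwrite the first half with its signals from the transmission of $m'$. In the transmission of $m'$, overwrite the second half with its signals from the transmission of $m$. These errors affect no other edge, since $t$ has no outgoing edges.

Each transmission now has at most $\kappa_d+(z-\kappa_d)=z$ corrupted edges, and $t$ receives the same signals in both. As both messages are good, they are equal.
\end{proof}

\begin{proof}[Proof (of Lemma \ref{entropy})]
Send $M$ and corrupt $\mathcal K_\ell$ at random as follows. For each $u\in\ell$, visit the words $v=u_{\le i}$ in the order $i=d+1,\dots,L$. If $e_{v^-}$ now carries $y$, replace the signals on $\mathcal S_v$ by a sample from the error-free conditional law of $X_v$ given $Y_{v^-}=y$. Use fresh randomness for every sample.

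Bottleneck edges $e_v$ with $|v|\le d$ are unaffected by these errors. By (\ref{local}), each subsequent bottleneck signal on the branch of $u$ is obtained from the preceding one by the transition (\ref{chain}). In particular, each value $y$ that we encounter has positive error-free probability, so the conditional laws are well defined.

Let $\hat Y_u$ be the resulting signal on $e_u$, and let $\hat{\bm Y}=(\hat Y_u)_{u\in\ell}$. The construction has three properties.
\begin{enumerate}
\item[(i)] $M$ is a function of $\hat{\bm Y}$. This follows from Lemma~\ref{isolate}, applied to any two outcomes of the experiment.
\item[(ii)] The $\hat Y_u$ are independent given $M$. Indeed, the $k$ branches are disjoint from level $d$ onwards, and they use independent randomness.
\item[(iii)] The law of $\hat Y_u$ given $M$ is that of $W^u_L$ given $W^u_d=y$, where $y$ is the value of $Y_{u_{\le d}}$. Hence $(Y_p,Y_{u_{\le d}},\hat Y_u)$ has the same law as $(W^u_{d-1},W^u_d,W^u_L)$, and
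\begin{align*}
H(\hat Y_u\mid M)=g_u(d),\quad H(\hat Y_u\mid Y_p)=g_u(d-1).
\end{align*}
\end{enumerate}
Since $Y_p$ is a function of $M$,
\begin{align*}
H(M)&=H(Y_p)+H(M\mid Y_p)\\
&\stackrel{(a)}{=}H(Y_p)+I(M;\hat{\bm Y}\mid Y_p)\\
&=H(Y_p)+H(\hat{\bm Y}\mid Y_p)-H(\hat{\bm Y}\mid M)\\
&\stackrel{(b)}{\le}H(Y_p)+\sum_{u\in\ell}\big(H(\hat Y_u\mid Y_p)-H(\hat Y_u\mid M)\big),
\end{align*}
where (a) uses (i), and (b) uses (ii) and subadditivity. Substituting (iii) gives (\ref{line}).
\end{proof}

It remains to add the inequalities (\ref{line}). The chain $W^u$ does not depend on the direction of the line, so the sum telescopes along each branch. A similar sum over levels appears in the converse for priority encoding transmission \cite{PET}.

\begin{proof}[Proof (of Theorem \ref{tree})]
We have already bounded $z$, and Lemma~\ref{cuts} gives $\sigma(\mathcal I_c)=k$. Sum (\ref{line}) over all $Lk^{L-1}$ lines. The term $H(Y_p)$ is zero for direction $1$, and is at most $n$ for the other directions. Each leaf lies on exactly one line of each direction. Therefore
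\begin{align*}
Lk^{L-1}H(M)&\le(L-1)k^{L-1}n+\sum_{u\in[k]^L}\big(g_u(0)-g_u(L)\big)\\
&\le(L-1)k^{L-1}n+k^Ln .
\end{align*}
Thus $H(M)\le n(1+(k-1)/L)$. The number of good messages is $2^{H(M)}$, and the code was arbitrary, so $C(\mathcal I_c)\le1+(k-1)/L$.
\end{proof}

Combining the two theorems gives (\ref{main}), and also shows that the example cannot be improved to have capacity exactly one.

\begin{cor}\label{exact}
For every $k\ge1$, the infimum of $C(\mathcal I_c)$ over all unit-capacity instances with $\sigma(\mathcal I_c)=k$, with $z$ unrestricted, equals one. It is attained if and only if $k=1$.
\end{cor}
\begin{proof}
Theorem~\ref{vote} shows that the infimum is at least one. For $k=1$, a single trusted edge attains it. For $k\ge2$, let $L\to\infty$ in Theorem~\ref{tree}.

Finally, suppose that $\sigma(\mathcal I_c)\ge2$. Deleting one edge lowers (\ref{sigma}) by at most one. So for each $e\in\mathcal E$, Theorem~\ref{vote} gives a zero-error code of length $n$ that does not use $e$. Run these $|\mathcal E|$ codes side by side on separate messages. Each edge carries at most $(|\mathcal E|-1)n$ bits, and each code suffers at most $z$ errors. Letting $n\to\infty$ gives $C(\mathcal I_c)\ge|\mathcal E|/(|\mathcal E|-1)>1$.
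\end{proof}

If unequal capacities are allowed, a trusted edge can be imitated by many thin vulnerable ones. This device is used in \cite{CHK} for wiretappers and in \cite{KTT} for adversarial nodes.

\begin{cor}\label{unequal}
For every $\gamma>0$ there are an acyclic network with two edge capacities and a number of errors $z$ with the following property. With every edge vulnerable, the maximum flow after the deletion of any $2z$ edges exceeds $\gamma$ times the error correction capacity.
\end{cor}
\begin{proof}
Take the instance of Theorem~\ref{tree} with $k\ge2\gamma+2$ and $L\ge k$, and let $\lambda=2z$. Give each vulnerable edge capacity $\lambda$, and replace each trusted edge by $\lambda$ parallel edges of unit capacity. Then declare all edges vulnerable.

A code of length $n$ for the new network is a code of length $\lambda n$ for the old one, and its good messages remain good there. The new capacity is thus at most $\lambda(1+(k-1)/L)<2\lambda$. By Lemma~\ref{cuts}, deleting at most $2z$ edges of capacity $\lambda$ leaves a flow of at least $\lambda k$. Deleting at most $2z$ unit edges lowers it by at most $\lambda$ more. The remaining flow is at least $\lambda(k-1)>2\lambda\gamma$.
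\end{proof}

Each of the upper bounds in \cite[Lemmas 3--6 and Theorem 1]{KHEA} is the total capacity of a cut from which at most $2z$ edges have been removed. By Corollary~\ref{unequal}, none of them is within a constant factor of the error correction capacity on all single-unicast networks.

\section{Concluding Remarks}
In a single-unicast acyclic network with unit capacities and a threshold adversary, a Singleton bound of $k\ge1$ guarantees a capacity of at least one, and no larger constant. The shortfall of $k$ bits per block in \cite{HLK} can thus be raised to a factor arbitrarily close to $k$, and not beyond.

Our examples use many errors, and we do not determine the worst case when both $k$ and $z$ are fixed. To bring the capacity below two, Theorem~\ref{tree} uses $z=k^{O(k^2)}$, while the guarantee $k-2z$ shows only that $z>k/2-1$ is necessary. It would be interesting to know whether a number of errors polynomial in $k$ suffices.

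\begin{thebibliography}{14}
\bibitem{RK} A. Ravagnani and F. R. Kschischang, ``Adversarial network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, 2019.
\bibitem{BKR} A. Beemer, A. B. K{\i}l{\i}\c{c}, and A. Ravagnani, ``Network decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 6, 2023; arXiv:2205.14655.
\bibitem{YC} R. W. Yeung and N. Cai, ``Network error correction,'' Parts I and II, \emph{Commun. Inf. Syst.}, vol. 6, no. 1, 2006.
\bibitem{HLK} W. Huang, M. Langberg, and J. Kliewer, ``Connecting multiple-unicast and network error correction: Reduction and unachievability,'' in \emph{Proc. IEEE ISIT}, 2015; arXiv:1504.04930.
\bibitem{HHLK} W. Huang, T. Ho, M. Langberg, and J. Kliewer, ``Single-unicast secure network coding and network error correction are as hard as multiple-unicast network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 6, 2018.
\bibitem{BR} A. Beemer and A. Ravagnani, ``The curious case of the diamond network,'' arXiv:2107.02144, 2021.
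\bibitem{HKKR} C. Hojny, A. B. K{\i}l{\i}\c{c}, S. Kurz, and A. Ravagnani, ``Capacity of non-separable networks with restricted adversaries,'' arXiv:2603.08246, 2026.
\bibitem{KTT} O. Kosut, L. Tong, and D. Tse, ``Polytope codes against adversaries in networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 6, 2014.
\bibitem{KHEA} S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, ``Network error correction with unequal link capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 2, 2011; numbering as in arXiv:1011.3870.
\bibitem{Dolev} D. Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, vol. 3, no. 1, 1982.
\bibitem{BM} R. S. Boyer and J S. Moore, ``MJRTY: A fast majority vote algorithm,'' in \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer, 1991.
\bibitem{merge} P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, ``Mergeable summaries,'' \emph{ACM Trans. Database Syst.}, vol. 38, no. 4, 2013.
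\bibitem{PET} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.
\bibitem{CHK} T. Cui, T. Ho, and J. Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 1, 2013.
\end{thebibliography}

\end{document}
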